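\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Skew}{\mathrm{Skew}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\fg}{\mathfrak g}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}

\title{Shortest Geodesic Loops on the Stiefel Manifold\\ under Anisotropic Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stoye, Mataigne, Absil and Zimmermann proved that the shortest geodesic loops on the Stiefel manifold $\St(n,p)$, $2\le p\le n-1$, have length $\min\{\sqrt{2\beta},1\}2\pi$ under the $\beta$-metric. We study how far this extends when the scalar $\beta$ is replaced by a positive definite operator with smallest eigenvalue $\beta$ and condition number at most $\kappa$. For $p\le3$ the formula holds unchanged. For every $p\ge4$ it fails: with $\beta$ fixed, suitable operators give arbitrarily short loops. For $p\ge5$ the least possible length is $\min\{1,\sqrt\beta\,\kappa^{-1/4}\}$, up to absolute constant factors. The rate $\kappa^{-1/4}$ is also sharp for left-invariant metrics on every compact simple Lie group of rank at least two.
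\end{abstract}

\noindent\textbf{Keywords:} Stiefel manifold, geodesic loops, invariant metrics, compact Lie groups.\\
\textbf{MSC Classification:} 15A16, 15A42, 15B10, 53C22, 53C30.

\section{Introduction}

Algorithms for problems with orthogonality constraints often move along geodesics of the Stiefel manifold $\St(n,p)$~\cite{EAS}. Which curves are geodesics depends on the Riemannian metric. A standard choice is the family of H\"uper, Markina and Silva Leite~\cite{HML}, in which rotations of a frame within its own span receive a weight $\beta>0$. The values $\beta=\frac12$ and $\beta=1$ give the canonical and the Euclidean metric.

A geodesic that returns to its starting point cannot be minimal beyond its midpoint. The length of a shortest geodesic loop is therefore one of the two quantities in Klingenberg's formula for the injectivity radius~\cite{Kl}. It was computed for the canonical metric in~\cite{Re,AM} and for the Euclidean metric in~\cite{ZS}. Stoye, Mataigne, Absil and Zimmermann~\cite[Theorems 3.4 and 5.8]{SMAZ} then showed that, for $2\le p\le n-1$ and all $\beta>0$, it equals
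\begin{equation}\label{eq:SMAZ}
\ell_\beta=\min\{\sqrt{2\beta},1\}\,2\pi .
\end{equation}
In particular, increasing $\beta$ never creates a shorter loop. This is not automatic. A larger metric makes every curve longer, but it also changes the geodesics, and a contractible geodesic loop does not minimize length in its homotopy class. Domokos et al.~\cite{Do} found a similar stability on compact semisimple groups: the shortest loops keep their length when motion along a Cartan subalgebra is forbidden altogether.

These results raise the question whether~\eqref{eq:SMAZ} remains a lower bound when different rotations of the frame receive different weights, all at least $\beta$. The scalar $\beta$ is then replaced by an operator $\cB$, which plays the role of the inertia tensor of a rigid body. For invariant metrics on $\St(n,p)$ in mechanics, see~\cite{FJ}.

The closest results that we know concern simply connected nilpotent groups. These have no geodesic loops in step two~\cite{NS}, and a dilation argument excludes normal geodesic loops in Carnot groups~\cite{LP}. On the other hand, Wheeler~\cite{Wh} recently found a closed Riemannian geodesic in a group of step four, and Yu~\cite{Yu} bounded the length of such geodesics from below in terms of the Lie bracket. Our proofs do not rely on these results.

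\paragraph{Contributions.} Let $2\le p\le n-1$, and let $\cB$ have smallest eigenvalue $\beta$ and condition number at most $\kappa$. We first prove that~\eqref{eq:SMAZ} holds unchanged for $p\le3$, whatever the value of $\kappa$.

Second, we prove for all $p$ that every geodesic loop has length at least
\[
\min\{2\pi,\ \sqrt{2\beta}\,\kappa^{-1/4}\}.
\]
Hence the shortest loops have length exactly $2\pi$ whenever the largest eigenvalue of $\cB$ is at most $\beta^3/(4\pi^4)$.

Third, we construct explicit metrics with short loops. For $p\ge5$ they attain the lower bound up to an absolute factor, for all $\beta$ and $\kappa$. Thus neither the exponent $\frac14$ nor the power $\beta^3$ can be improved. For $p=4$ our loops have length $O(\sqrt\beta\,\kappa^{-1/6})$. This shows that the restriction $p\le3$ is necessary, but it leaves the optimal exponent for $p=4$ undetermined between $\frac16$ and $\frac14$.

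Finally, we obtain the sharp rate $\kappa^{-1/4}$ for left-invariant metrics on all compact simple Lie groups of rank at least two. In rank one there is no decay.

\paragraph{Organization of the paper.} Section~\ref{sec:prelim} introduces the metrics and their geodesics. Section~\ref{sec:three} treats $p\le3$. The lower bound is proved in Section~\ref{sec:lower}, and the short loops are constructed in Section~\ref{sec:short}. Section~\ref{sec:impl} combines the bounds and transfers them to Lie groups, with one computation deferred to Appendix~\ref{app:su3}.

\section{Preliminaries on the Stiefel manifold}\label{sec:prelim}

\subsection{Anisotropic metrics}

Throughout, $2\le p\le n-1$ and $\St(n,p)=\{U\in\R^{n\times p}\mid U^\top U=I_p\}$. We write $I_{n\times p}$ for the first $p$ columns of $I_n$. For real square matrices we use
\[
\langle X,Y\rangle:=\tfrac12\tr(X^\top Y),\qquad |X|:=\langle X,X\rangle^{1/2}.
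\]
If $X$ is skew-symmetric, then $|X|^2$ is the sum of the squares of the positive eigenvalues of the Hermitian matrix $-iX$. In particular, $\|X\|_2\le|X|$.

A tangent vector at $U$ has the form $\Delta=Q\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$, where $Q=[U\ U_\perp]\in\mathrm O(n)$, $A\in\Skew(p)$ and $B\in\R^{(n-p)\times p}$.

\begin{definition}
Let $\cB$ be a self-adjoint positive definite operator on $\Skew(p)$. The \emph{$\cB$-metric} on $\St(n,p)$ is given by
\[
\|\Delta\|_\cB^2:=\tr\big(A^\top\cB(A)\big)+\tr(B^\top B)=\langle A,2\cB A\rangle+\|B\|_{\mathrm F}^2 .
\]
For $\beta>0$ and $\kappa\ge1$, we say that $\cB$ has \emph{type $(\beta,\kappa)$} if its smallest eigenvalue is $\beta$ and its largest eigenvalue is at most $\kappa\beta$.
\end{definition}

The choice $\cB=\beta\,\mathrm{Id}$ is the $\beta$-metric, and every metric of type $(\beta,\kappa)$ is at least as large. Left multiplication by $\mathrm O(n)$ is isometric and transitive, so it suffices to study geodesics starting at $I_{n\times p}$.

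\subsection{Geodesics and geodesic loops}

Let $G$ be a compact Lie group whose Lie algebra $\fg$ carries an $\Ad$-invariant inner product. A self-adjoint positive definite operator $\cI$ on $\fg$ defines the left-invariant metric $\langle\cdot,\cI\,\cdot\rangle$. A curve $V$ in $G$ is a geodesic if and only if
\begin{equation}\label{eq:arnold}
\Ad_{V}\cI(V^{-1}\dot V)\quad\text{is constant};
\end{equation}
see~\cite[Appendix 2]{Ar}. For $G=\SO(p)$ and $\cI=2\cB$, the geodesics from the identity are thus the solutions of
\begin{equation}\label{eq:top}
\dot V=VA(t),\qquad 2\cB A(t)=P(t):=V(t)^\top PV(t),\qquad V(0)=I_p,
\end{equation}
where $P\in\Skew(p)$ is fixed. They determine the geodesics of the Stiefel manifold.

\begin{lemma}\label{lem:geod}
The geodesic of the $\cB$-metric with $\gamma(0)=I_{n\times p}$ and $\dot\gamma(0)=\left[\begin{smallmatrix}A_0\\B\end{smallmatrix}\right]$ is
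\begin{equation}\label{eq:geod}
\gamma(t)=\exp(tX)\,I_{n\times p}\exp(-tP)\,V(t),\qquad
P:=2\cB A_0,\quad X:=\begin{bmatrix}P&-B^\top\\B&0\end{bmatrix},
\end{equation}
where $V$ solves~\eqref{eq:top}. The quantity $\cE:=\langle P(t),A(t)\rangle$ is constant, and $\|\dot\gamma\|_\cB^2=\cE+\|B\|_{\mathrm F}^2$.
\end{lemma}

\begin{proof}
Define $\gamma$ by~\eqref{eq:geod}, and put $K:=\exp(-tP)V$ and $Q:=\exp(tX)\diag(K,I_{n-p})$. Then
\[
\gamma=QI_{n\times p},\qquad \dot\gamma=Q\begin{bmatrix}A(t)\\BK\end{bmatrix},\qquad 2\cB A(t)=K^\top PK .
\]
For every $\Xi\in\Skew(n)$, it follows that
\[
\langle\dot\gamma,\Xi\gamma\rangle_\cB
=\left\langle\begin{bmatrix}K^\top PK&-K^\top B^\top\\BK&0\end{bmatrix},\,Q^\top\Xi Q\right\rangle
=\langle Q^\top XQ,Q^\top\Xi Q\rangle=\langle X,\Xi\rangle .
\]
The fields $U\mapsto\Xi U$ are Killing fields. Differentiating in $t$ therefore shows that the covariant acceleration of $\gamma$ is orthogonal to all of them. They span each tangent space, so $\gamma$ is a geodesic. Its squared speed $\langle P(t),A(t)\rangle+\|B\|_{\mathrm F}^2$ is then constant.
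\end{proof}

Two special cases will be used. If $\cB=\beta\,\mathrm{Id}$, then $V(t)=\exp(tP/(2\beta))$. If $B=0$, then $\gamma=I_{n\times p}V$. For an operator of type $(\beta,\kappa)$, we also note that
\begin{equation}\label{eq:sizes}
|A(t)|^2\le\frac{\cE}{2\beta},\qquad |P|^2\le2\beta\kappa\,\cE .
\end{equation}

A \emph{geodesic loop} is a nonconstant geodesic with equal endpoints. Unless stated otherwise, it is parameterized on $[0,1]$, so its length is $L=(\cE+\|B\|_{\mathrm F}^2)^{1/2}$. We denote the infimum of these lengths by $\ell_\cB$. Geodesics with $P=0$ and their lengths do not depend on $\cB$. Loops of this kind have length at least $2\pi$, by~\eqref{eq:SMAZ} with $\beta=\frac12$. Taking $B$ of rank one with $\|B\|_{\mathrm F}=2\pi$ gives such a loop, so
\begin{equation}\label{eq:circle}
\ell_\cB\le2\pi .
\end{equation}

\begin{lemma}\label{lem:loop}
If~\eqref{eq:geod} is a geodesic loop, then $V(1)$ commutes with $P$, and
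\[
\exp(X)=\diag\big(V(1)^\top\exp(P),\,E\big)\quad\text{for some }E\in\mathrm O(n-p).
\]
\end{lemma}

\begin{proof}
The equation $\gamma(1)=I_{n\times p}$ reads $\exp(X)I_{n\times p}=I_{n\times p}V(1)^\top\exp(P)$. Since $\exp(X)$ is orthogonal, it has the stated form. The upper left block of $X\exp(X)=\exp(X)X$ shows that $V(1)^\top\exp(P)$ commutes with $P$. Hence so does $V(1)$.
\end{proof}

\section{The $\cB$-length of geodesic loops for $p\le3$}\label{sec:three}

For $p=2$, the space $\Skew(p)$ is a line and $\cB$ is a scalar. For $p=3$, equation~\eqref{eq:top} describes a free rigid body. Its classical precession formula~\cite[\S37]{LL}, which we rederive, lets us replace any loop by a loop of a scalar metric that is no longer.

\begin{lemma}\label{lem:prec}
Let $p=3$ and $P\ne0$. If $V(1)$ commutes with $P$, then $V(1)=\exp(\tau P)$ for some $\tau$ with $0<\tau\le\cE/|P|^2$.
\end{lemma}

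\begin{proof}
Identify $\Skew(3)$ isometrically with $\R^3$, so that matrices act by cross products. Then $P(t)=V(t)^\top P$, and $V(1)$ is a rotation about $P$. Let $a_1\ge a_2\ge a_3>0$ be the eigenvalues of $(2\cB)^{-1}$, with orthonormal eigenvectors $u_1,u_2,u_3$. Write $P_j$ for the coordinates of $P(t)$ in this basis, so that $\cE=\sum_ja_jP_j^2$.

The multiples of $u_1$ are equilibria of the equation $\dot P(t)=P(t)\times(2\cB)^{-1}P(t)$. If $P(t)$ is ever such a multiple, it is therefore constant, and we take $\tau=a_1=\cE/|P|^2$.

Otherwise $w(t):=V(t)u_1$ is never parallel to $P$. Let $\varphi(t)$ be a continuous choice of its azimuth about $P$. Since $w\times\dot w=V\big(A-(A\cdot u_1)u_1\big)$, we get
\[
\frac{\dot\varphi}{|P|}=\frac{P\cdot(w\times\dot w)}{|P\times w|^2}
=\frac{a_2P_2^2+a_3P_3^2}{P_2^2+P_3^2}\in(0,a_1].
\]
The number $\cE/|P|^2$ is a convex combination of this quotient and $a_1$, so it is at least the quotient. The rotation $V(1)$ maps $w(0)$ to $w(1)$, so its angle is $\varphi(1)-\varphi(0)$ modulo $2\pi$. Take $\tau=(\varphi(1)-\varphi(0))/|P|$.
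\end{proof}

\begin{theorem}\label{thm:three}
Let $p\in\{2,3\}$ and $n\ge p+1$. If $\cB$ has smallest eigenvalue $\beta$, then
\[
\ell_\cB=\min\{\sqrt{2\beta},1\}\,2\pi .
\]
\end{theorem}

\begin{proof}
For $p=2$ this is~\eqref{eq:SMAZ}, so let $p=3$. If $u$ is a unit eigenvector of $\cB$ for $\beta$, then $I_{n\times3}\exp(2\pi tu)$ is a geodesic loop of length $\sqrt{2\beta}\,2\pi$. Together with~\eqref{eq:circle}, this proves the upper bound.

For the lower bound, consider a loop of length $L$. We may assume $P\ne0$. Take $\tau$ from Lemmata~\ref{lem:loop} and~\ref{lem:prec}, and set $\beta':=1/(2\tau)$. Then $\beta'\ge\beta$, because $\cE\le|P|^2/(2\beta)$. The curve
\[
t\mapsto\exp(tX)I_{n\times3}\exp(-tP)\exp(t\tau P)
\]
is a nonconstant geodesic of the $\beta'$-metric with the same endpoints as $\gamma$. Its squared $\beta'$-length is $\tau|P|^2+\|B\|_{\mathrm F}^2\le L^2$. By~\eqref{eq:SMAZ}, $L\ge\ell_{\beta'}\ge\ell_\beta$.
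\end{proof}

\section{A lower bound on the $\cB$-length of geodesic loops}\label{sec:lower}

For general $p$, the logarithm $Z$ of $V(1)$ need not be a multiple of $P$. We first show that $\langle P,Z\rangle$ is still positive when the loop is short. We then show that this forces $B$ to be large.

\subsection{The rotation of the frame}

The next estimate is a quantitative counterpart of the arguments that exclude loops in two-step and Carnot groups~\cite{NS,LP}; compare also the use of dilations in step three in~\cite{Yu}. Its error term is cubic in $|A|$, and this is the origin of the exponent $\frac14$.

\begin{lemma}\label{lem:fibre}
Let $\cB$ have type $(\beta,\kappa)$. Suppose that $V(1)$ commutes with $P$ and that $0<\cE<2\beta/\sqrt\kappa$. Then $V(1)=\exp(Z)$ for some $Z\in\Skew(p)$ that commutes with $P$ and satisfies
\[
2\beta|Z|^2\le\cE<6\langle P,Z\rangle .
\]
\end{lemma}

\begin{proof}
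Put $\lambda:=\sqrt{\cE/(2\beta)}$, so that $\sqrt\kappa\,\lambda^2<1$. By~\eqref{eq:sizes}, the curve $V|_{[0,1]}$ has length at most $\lambda$ in the bi-invariant metric $\langle\cdot,\cdot\rangle$. Hence $V(1)=\exp(Z)$ with $|Z|\le\lambda<1$, which gives the first inequality. As the principal logarithm of $V(1)$, the matrix $Z$ commutes with $P$.

Since $V(1)$ commutes with $P$, uniqueness for the differential equation in~\eqref{eq:top} gives $V(t+1)=V(1)V(t)$. Thus $A(t)$ has period one. Let $\bar A:=\int_0^1A(t)\,dt$. Fix $s$, and set $W(t):=V(s)^\top V(s+t)$ and $R(t):=W(t)-I_p$. With $A=A(s+t)$, we have $\dot W=WA$ and $\|R(t)\|_2\le\lambda t$ for $t\ge0$. Moreover,
\begin{equation}\label{eq:identity}
\frac{d}{dt}(W-W^\top)=WA+AW^\top=A+WAW^\top-RAR^\top .
\end{equation}

We pair~\eqref{eq:identity} with $P(s)$ and integrate over $t\in[0,1]$. Because $W(1)=V(s)^\top V(1)V(s)$, the left side gives $2\langle P,\sinh Z\rangle$. On the right side,
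\[
\langle P(s),WAW^\top\rangle=\langle P(s+t),A(s+t)\rangle=\cE,\qquad
|\langle P(s),RAR^\top\rangle|\le|P|\lambda^3t^2 .
\]
Therefore, for every $s$,
\[
2\langle P,\sinh Z\rangle\ge\langle P(s),\bar A\rangle+\cE-\tfrac13|P|\lambda^3 .
\]
The average of $\langle P(s),\bar A\rangle$ over $s\in[0,1]$ is $\langle2\cB\bar A,\bar A\rangle\ge0$, so this term can be dropped.

The inequality $|\sin z-z|\le|z|^3/6$, applied to the eigenvalues of $-iZ$, yields $|\sinh Z-Z|\le\lambda^3/6$. Finally, \eqref{eq:sizes} gives $|P|\lambda\le\sqrt\kappa\,\cE$. Altogether,
\[
2\langle P,Z\rangle\ge\cE-\tfrac23|P|\lambda^3\ge\big(1-\tfrac23\sqrt\kappa\,\lambda^2\big)\cE>\tfrac13\cE .\qedhere
\]
\end{proof}

\subsection{The motion of the span}

The idea of splitting along the eigenspaces of $\exp(X)$ and applying interlacing comes from~\cite[Lemmata 5.3, 5.6 and 5.7]{SMAZ}, where $Z$ is proportional to $P$. We use signed eigenvalues instead of singular values, and need only that $P$ and $Z$ commute.

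\begin{lemma}\label{lem:jump}
Let $P,Z\in\Skew(p)$ commute, let $X$ be as in~\eqref{eq:geod}, and suppose that $\exp(X)=\diag(\exp(P-Z),E)$. Assume that some nonzero $w\in\C^p$ satisfies $Pw=i\rho w$ and $Zw=izw$, with $\rho>0$ and $0<z<2\pi$. Then
\[
\|B\|_{\mathrm F}^2\ge(2\pi-z)(2\pi+2\rho-z).
\]
\end{lemma}

\begin{proof}
Every eigenspace $F\subset\C^n$ of $\exp(X)$ splits as $F_1\oplus F_2$, with $F_1\subset\C^p$ and $F_2\subset\C^{n-p}$. The space $F$ is invariant under $X$, and $F_1$ is invariant under $P$. Thus $-iP|_{F_1}$ is the compression of the Hermitian operator $-iX|_F$ to $F_1$.

List the eigenvalues of these two operators in decreasing order as $\rho_j^F$ and $x_j^F$, respectively. Cauchy's interlacing theorem~\cite[Section 4.3]{HJ} gives $x_j^F\ge\rho_j^F$ for $j\le\dim F_1$. Hence
\[
\|B\|_{\mathrm F}^2=|X|^2-|P|^2\ge\sum_F\ \sum_{j:\,\rho_j^F>0}\big((x_j^F)^2-(\rho_j^F)^2\big),
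\]
and every term of the sum is nonnegative.

Let $F$ be the eigenspace for $e^{i(\rho-z)}$. Then $w\in F_1$, so $\rho=\rho_j^F$ for some $j$. The number $x_j^F$ lies in $\rho-z+2\pi\mathbb Z$ and is at least $\rho>\rho-z$. It is therefore at least $\rho-z+2\pi$. The corresponding term is at least $(\rho-z+2\pi)^2-\rho^2$, which is the claimed bound.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $2\le p\le n-1$ and let $\cB$ have type $(\beta,\kappa)$. Then
\[
\ell_\cB\ge\min\{2\pi,\ \sqrt{2\beta}\,\kappa^{-1/4}\}.
\]
\end{theorem}

\begin{proof}
Consider a geodesic loop of length $L<\sqrt{2\beta}\,\kappa^{-1/4}$. We must show that $L\ge2\pi$, and we may assume $P\ne0$. Then $0<\cE\le L^2<2\beta/\sqrt\kappa$. By Lemmata~\ref{lem:loop} and~\ref{lem:fibre}, there is a $Z$ commuting with $P$ such that
\[
\exp(X)=\diag(\exp(P-Z),E),\qquad |Z|^2\le\frac{\cE}{2\beta}<1,\qquad \langle P,Z\rangle>\frac\beta3|Z|^2 .
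\]

Diagonalize $P$ and $Z$ simultaneously, with eigenvalues $i\rho_j$ and $iz_j$. The last inequality reads $\sum_j\rho_jz_j>\frac\beta3\sum_jz_j^2$. Some pair $(\rho,z)$ thus satisfies $\rho z>\frac\beta3z^2$. After replacing its eigenvector by the complex conjugate if necessary, we have
\[
0<z\le|Z|<1,\qquad \rho>\beta z/3 .
\]

Now apply Lemma~\ref{lem:jump}. If $\beta<3$, it gives $L\ge\|B\|_{\mathrm F}>2\pi-1>\sqrt{2\beta}$, contrary to the assumption on $L$. So $\beta\ge3$, and then $\rho>z$. The lemma yields
\[
L^2=\|B\|_{\mathrm F}^2+\cE\ge(2\pi-z)(2\pi+z)+2\beta z^2\ge4\pi^2 .\qedhere
\]
\end{proof}

\section{Short geodesic loops for $p\ge4$}\label{sec:short}

\subsection{Fitting a metric to a loop}

Products of two one-parameter subgroups are a familiar source of geodesics~\cite{DZ}. We take the two generators to be conjugate and close to each other, so that the product is a small closed curve. The metric is chosen afterwards.

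Let $G$ be a compact connected Lie group with an $\Ad$-invariant inner product on $\fg$. We call a triple $(Y,\widetilde Y,P)$ in $\fg$ \emph{admissible} if the following conditions hold.
\begin{enumerate}
\item[(a)] The eigenvalues of $\ad_Y$ lie in $i\mathbb Z$, and $\widetilde Y=\Ad_uY$ for some $u\in G$.
\item[(b)] $[\widetilde Y,P]=0$.
\item[(c)] Some isometric automorphism $\sigma$ of $\fg$ maps each of $Y,\widetilde Y,P$ to its negative.
\end{enumerate}
For an integer $k\ge0$, let $\fg_k$ be the kernel of $\ad_Y^2+k^2$. Denote by $v_k$ and $m_k$ the components of $\widetilde Y-Y$ and $P$ in $\fg_k$, and put
\[
c_k:=\langle v_k,m_k\rangle,\qquad c:=\sum_kc_k=\langle\widetilde Y-Y,P\rangle .
\]

\begin{lemma}\label{lem:fit}
Let $(Y,\widetilde Y,P)$ be admissible and let $a,b>0$. Suppose that, whenever $\fg_k\ne0$,
\begin{equation}\label{eq:ab}
c_k>0,\qquad a|v_k|^2\le c_k,\qquad |m_k|^2\le b\,c_k .
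\end{equation}
Then there is a self-adjoint operator $\cI$ on $\fg$, with smallest eigenvalue $1$ and largest eigenvalue at most $4b/a$, for which
\[
V(t)=\exp(t\widetilde Y)\exp(-tY),\qquad 0\le t\le2\pi,
\]
is a geodesic loop of length at most $2\pi\sqrt{2c/a}$.
\end{lemma}

\begin{proof}
For $k\ge1$, the map $J:=\ad_Y/k$ makes $\fg_k$ a complex Hermitian space. The automorphism $\sigma$ anticommutes with $\ad_Y$. It therefore preserves $\fg_k$, fixes $Jv_k$, and maps $m_k$ to $-m_k$. Hence $\langle Jv_k,m_k\rangle=0$, so the Hermitian product of $v_k$ and $m_k$ is the real number $c_k$.

We now work over $\C$ if $k\ge1$ and over $\R$ if $k=0$. Write
\[
v_k=|v_k|f_1,\qquad m_k=|v_k|(\alpha f_1+\eta f_2),
\]
with $f_1,f_2$ orthonormal, $\alpha=c_k/|v_k|^2\ge a$ and $\eta\ge0$. If $\eta=0$, we omit $f_2$ and set $\cI_0=\alpha\,\mathrm{Id}$ on $\fg_k$. Otherwise we define $\cI_0$ on the span of $f_1,f_2$ by the matrix
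\[
\begin{bmatrix}\alpha&\eta\\ \eta&\alpha+2\eta^2/\alpha\end{bmatrix},
\]
and as $\alpha\,\mathrm{Id}$ on its orthogonal complement in $\fg_k$. This matrix remains positive definite after subtracting $\frac\alpha2I_2$, and its trace is $2|m_k|^2/c_k\le2b$. We have obtained a self-adjoint operator $\cI_0$ on $\fg$ with spectrum in $[a/2,2b]$. It commutes with $\ad_Y$ and maps $\widetilde Y-Y$ to $P$.

Since $V^{-1}\dot V=\Ad_{\exp(tY)}(\widetilde Y-Y)$, condition (b) gives
\[
\Ad_V\cI_0(V^{-1}\dot V)=\Ad_{\exp(t\widetilde Y)}P=P .
\]
By~\eqref{eq:arnold}, $V$ is a geodesic for $\cI_0$. Its speed is $\sqrt c>0$. By (a), the element $\exp(2\pi Y)$ is central, so it equals its conjugate $\exp(2\pi\widetilde Y)$. Thus $V(2\pi)=V(0)$. Dividing $\cI_0$ by its smallest eigenvalue gives $\cI$.
\end{proof}

\subsection{Loops in $\SO(5)$ and $\SO(4)$}

\begin{lemma}\label{lem:so5}
For $0<s\le\frac12$, there is an admissible triple in $\Skew(5)$ that satisfies~\eqref{eq:ab} with $a=\frac14$ and $b=150/s^4$, and has $c\le3s^2$.
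\end{lemma}

\begin{proof}
For $C\in\R^{3\times2}$, write $\widehat C:=\left[\begin{smallmatrix}0&-C^\top\\C&0\end{smallmatrix}\right]$. Then
\[
\langle\widehat C,\widehat D\rangle=\tr(C^\top D),\qquad
[\widehat C,\widehat D]=\diag(D^\top C-C^\top D,\ DC^\top-CD^\top).
\]
Conjugation by $\diag(-I_2,I_3)$ negates all these matrices, and serves as $\sigma$.

Let $Y:=\widehat{I_{3\times2}}$. The eigenvalues of $\ad_Y$ are $0,\pm i,\pm2i$. On the lower left blocks, $-\ad_Y^2$ acts by
\[
\begin{bmatrix}T\\w^\top\end{bmatrix}\mapsto\begin{bmatrix}2(T-T^\top)\\w^\top\end{bmatrix},\qquad T\in\R^{2\times2},\quad w\in\R^2 .
\]
So the components in $\fg_0$, $\fg_1$ and $\fg_2$ are the symmetric part of $T$, the row $w^\top$, and the skew-symmetric part of $T$, respectively.

Put $q:=\sqrt{1-s^2}$ and
\[
C:=\begin{bmatrix}q&-sq\\s&q^2\\0&s\end{bmatrix},\qquad
\Sigma:=\begin{bmatrix}-3&-6/s\\-6/s&1\end{bmatrix},\qquad
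D:=C\Sigma=\begin{bmatrix}3q&-sq-6q/s\\-3s-6q^2/s&q^2-6\\-6&s\end{bmatrix}.
\]
Take $\widetilde Y:=\widehat C$ and $P:=\widehat D$. The columns of $C$ are orthonormal, so $\widetilde Y$ is conjugate to $Y$ under $\diag(I_2,\SO(3))$. Since $\Sigma$ is symmetric, $[\widetilde Y,P]=0$. The triple is admissible.

Let $h:=q^2+4q-3$. As $q\ge\sqrt3/2$, we have $1\le h\le2$. The skew-symmetric parts are determined by $C_{21}-C_{12}=s(1+q)$ and $D_{21}-D_{12}=sh/(1+q)$. It follows that
\[
c_1=s^2,\qquad c_2=\tfrac12s^2h,\qquad c=\tr\Sigma-D_{11}-D_{22}=(1-q)(4+q)\le3s^2,
\]
and hence
\[
c_0=c-c_1-c_2=(1-q)\big(3-\tfrac12(1+q)h\big)\ge1-q .
\]
Thus $c_k\ge s^2/2$ for $k=0,1,2$.

Next, $|v_1|^2=s^2$ and $|v_2|^2=\frac12s^2(1+q)^2\in[s^2,2s^2]$, while $|\widetilde Y-Y|^2=2(1-q)(2+q)\le4s^2$. So $|v_k|^2\le2s^2$ for all $k$. Finally, $|m_k|^2\le|P|^2=10+72/s^2\le75/s^2$. These bounds give~\eqref{eq:ab}.
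\end{proof}

\begin{lemma}\label{lem:so4}
For $0<\delta\le\frac12$, there is an admissible triple in $\Skew(4)$ that satisfies~\eqref{eq:ab} with $a=\frac13$ and $b=45/(2\delta^3)$, and has $c=2\delta$.
\end{lemma}

\begin{proof}
We use the standard isomorphism $\Skew(4)\cong\R^3\oplus\R^3$. The bracket is the cross product in each summand, the adjoint group is $\SO(3)\times\SO(3)$, and $|(x_1,x_2)|^2=\frac12(x_1\cdot x_1+x_2\cdot x_2)$.

For $j=1,2$, let $q_j:=1-j\delta$ and $x_j:=\big((1-q_j^2)^{1/2},0,q_j\big)$. Set
\[
Y:=(e_3,e_3),\qquad \widetilde Y:=(x_1,x_2),\qquad P:=(r_1x_1,r_2x_2),\qquad r_1:=8-\frac6\delta,\quad r_2:=\frac3\delta-2 .
\]
This triple is admissible, with $\sigma$ the rotation by $\pi$ about $e_2$ in both summands. Here $\fg_0=\R e_3\oplus\R e_3$ and $\fg_1=\fg_0^\perp$. We compute
\[
c=\tfrac12\sum_jr_j(1-q_j)=2\delta,\qquad c_0=-\tfrac12\sum_jr_jq_j(1-q_j)=\delta,
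\]
so $c_1=\delta$. Together with $|\widetilde Y-Y|^2=3\delta$ and $|P|^2=\frac12(r_1^2+r_2^2)\le45/(2\delta^2)$, this gives~\eqref{eq:ab}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $4\le p\le n-1$, $\beta>0$ and $\kappa\ge1$. There is an operator $\cB$ of type $(\beta,\kappa)$ with
\[
\ell_\cB\le\begin{cases}18\pi\sqrt{2\beta}\,\kappa^{-1/6},&p=4,\\[2pt] 70\pi\sqrt{2\beta}\,\kappa^{-1/4},&p\ge5.\end{cases}
\]
\end{theorem}

\begin{proof}
Let $p\ge5$. If $\kappa\le35^4$, then $\cB=\beta\,\mathrm{Id}$ suffices by~\eqref{eq:SMAZ}. Otherwise $s:=(2400/\kappa)^{1/4}<\frac12$. Lemmata~\ref{lem:fit} and~\ref{lem:so5} give an operator $\cI$ on $\Skew(5)$ with smallest eigenvalue $1$ and largest eigenvalue at most $2400/s^4=\kappa$. It has a geodesic loop $V$ of length at most
\[
2\pi\sqrt{24}\,s\le70\pi\kappa^{-1/4}.
\]
Embed $\Skew(5)$ in $\Skew(p)$ as the upper left block. Let $\cB$ equal $\beta\cI$ there and $\beta\,\mathrm{Id}$ on the orthogonal complement. Then $\cB$ has type $(\beta,\kappa)$, and $\diag(V,I_{p-5})$ solves~\eqref{eq:top} with $P$ replaced by $\diag(2\beta P,0)$. By Lemma~\ref{lem:geod} with $B=0$, the curve $I_{n\times p}\diag(V,I_{p-5})$ is a geodesic loop. Its length is $\sqrt{2\beta}$ times that of $V$.

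For $p=4$, the scalar operator suffices if $\kappa\le9^6$. Otherwise we argue in the same way with Lemma~\ref{lem:so4} and $\delta:=(270/\kappa)^{1/3}<\frac12$. Then $4b/a=\kappa$, and $V$ has length at most $2\pi\sqrt{12\delta}\le18\pi\kappa^{-1/6}$.
\end{proof}

\section{Implications for Stiefel manifolds and compact Lie groups}\label{sec:impl}

\subsection{The Stiefel manifold}

Let $\ell(\beta,\kappa)$ be the infimum of $\ell_\cB$ over all operators of type $(\beta,\kappa)$. Formula~\eqref{eq:SMAZ} gives its value at $\kappa=1$. Combining~\eqref{eq:circle} with Theorems~\ref{thm:three}, \ref{thm:lower} and~\ref{thm:upper}, we obtain the main result.

\begin{theorem}\label{thm:main}
Let $2\le p\le n-1$, $\beta>0$ and $\kappa\ge1$.
\begin{enumerate}
\item[(i)] If $p\le3$, then $\ell(\beta,\kappa)=\min\{\sqrt{2\beta},1\}\,2\pi$.
\item[(ii)] If $p=4$, then
\[
\min\{2\pi,\sqrt{2\beta}\,\kappa^{-1/4}\}\le\ell(\beta,\kappa)\le\min\{2\pi,18\pi\sqrt{2\beta}\,\kappa^{-1/6}\}.
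\]
\item[(iii)] If $p\ge5$, then
\[
\min\{2\pi,\sqrt{2\beta}\,\kappa^{-1/4}\}\le\ell(\beta,\kappa)\le\min\{2\pi,70\pi\sqrt{2\beta}\,\kappa^{-1/4}\}.
\]
\end{enumerate}
In particular, for each $\beta$, the infimum of $\ell(\beta,\kappa)$ over $\kappa$ is positive if and only if $p\le3$.
\end{theorem}

We have not optimized the numerical constants, and we do not know the correct exponent in (ii). For $p\ge5$, the theorem determines, up to a constant factor, how much anisotropy the exact value $2\pi$ tolerates.

\begin{corollary}
Let $2\le p\le n-1$, and write $\beta_{\min}$ and $\beta_{\max}$ for the extreme eigenvalues of $\cB$.
\begin{enumerate}
\item[(i)] If $\beta_{\max}\le\beta_{\min}^3/(4\pi^4)$, then $\ell_\cB=2\pi$.
\item[(ii)] If $p\ge5$, then for every $\beta\ge\frac12$ there is an operator $\cB$ with $\beta_{\min}=\beta$, $\beta_{\max}\le10^7\beta^3$ and $\ell_\cB<2\pi$.
\end{enumerate}
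\end{corollary}

\begin{proof}
With $\kappa=\beta_{\max}/\beta_{\min}$, the hypothesis of (i) says that $\sqrt{2\beta_{\min}}\,\kappa^{-1/4}\ge2\pi$. The claim follows from Theorem~\ref{thm:lower} and~\eqref{eq:circle}. For (ii), apply Theorem~\ref{thm:upper} with $\kappa=10^7\beta^2$, and note that $4\cdot35^4<10^7$.
\end{proof}

\subsection{Compact simple Lie groups}

Let $G$ be a compact connected Lie group whose Lie algebra $\fg$ is simple, of dimension $N$. We identify $\fg$ with $\ad\fg\subset\Skew(N)$ and use the inner product $\langle\cdot,\cdot\rangle$. Consider all operators $\cI$ on $\fg$ with smallest eigenvalue $1$ and largest eigenvalue at most $\kappa$. Let $\ell_G(\kappa)$ be the infimum of the lengths of the geodesic loops of the associated left-invariant metrics.

\begin{theorem}\label{thm:groups}
If $G$ has rank one, then $\ell_G(\kappa)\ge2\pi$ for all $\kappa\ge1$. If $G$ has rank at least two, there is a constant $C_G$ such that
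\[
\kappa^{-1/4}\le\ell_G(\kappa)\le C_G\,\kappa^{-1/4}\qquad\text{for all }\kappa\ge1 .
\]
\end{theorem}

\begin{proof}
Extend $\cI$ by the identity on $\fg^\perp\subset\Skew(N)$. Then $\cB:=\frac12\cI$ has type $(\frac12,\kappa)$. If $g$ is a geodesic loop at the identity of $G$, then $V=\Ad_g$ solves~\eqref{eq:top}, by~\eqref{eq:arnold}. So $I_{(N+1)\times N}V$ is a geodesic loop of the same length in $\St(N+1,N)$. The lower bounds follow from Theorem~\ref{thm:three}, since $N=3$ in rank one, and from Theorem~\ref{thm:lower}.

In rank at least two, a pair of adjacent simple roots generates a root system of type $A_2$, $B_2$ or $G_2$, and the long roots of $G_2$ form a closed subsystem of type $A_2$. Hence $\fg$ has a subalgebra isomorphic to $\mathfrak{su}(3)$ or $\Skew(5)$. On it, the inner product is a fixed multiple of the standard one.

We apply Lemma~\ref{lem:fit} to the corresponding compact connected subgroup, using Lemma~\ref{lem:su3} or Lemma~\ref{lem:so5}. For all small $s>0$, this gives an operator with condition number $O(s^{-4})$ and a geodesic loop of length $O(s)$. By~\eqref{eq:arnold}, the loop remains a geodesic in $G$ when the operator is extended by the identity. This proves the upper bound for large $\kappa$. For the remaining $\kappa$, use a closed geodesic of the bi-invariant metric and enlarge $C_G$.
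\end{proof}

\appendix
\section{An admissible triple in $\mathfrak{su}(3)$}\label{app:su3}

\begin{lemma}\label{lem:su3}
For all sufficiently small $s>0$, there is an admissible triple in $\mathfrak{su}(3)$ that satisfies~\eqref{eq:ab} with $a>0$ independent of $s$ and $b=O(s^{-4})$, and has $c=O(s^2)$.
\end{lemma}

\begin{proof}
We use the inner product $-\tr(XY)$ and let $\sigma$ be complex conjugation. Put $Y:=i\diag(1,0,-1)$. Then $\fg_k$ consists of the matrices supported on the entries $(j,l)$ with $|j-l|=k$. Define
\[
S:=\begin{bmatrix}d-s^3/2&x&s\\x&s^3&y\\s&y&-d-s^3/2\end{bmatrix},\qquad
d:=\sqrt{1-3s^2-\tfrac34s^6},
\]
where $x:=s\sqrt{1+\eta}$ and $y:=s\sqrt{1-\eta}$. For every $\eta\in(-1,1)$, we have $\tr S=0$, $\tr S^2=2$ and
\[
s^{-2}\det S=2d\eta+s\big(2\sqrt{1-\eta^2}-d^2+\tfrac14s^6\big).
\]
By the implicit function theorem, the determinant vanishes for some $\eta=-s/2+O(s^2)$. With this choice, $S$ has eigenvalues $1,0,-1$. Hence
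\[
\widetilde Y:=iS,\qquad P:=i\Big(-2S+\frac5s\big(S^2-\tfrac23I_3\big)\Big)
\]
complete $Y$ to an admissible triple.

We have $x^2-y^2=-s^3+O(s^4)$, $xy=s^2+O(s^4)$ and $\tr S^3=0$. Therefore
\begin{align*}
c_1&=-4(x^2+y^2)+\frac{10}s\big(d(x^2-y^2)+s^5+2sxy\big)=2s^2+O(s^3),\\
c_2&=-4s^2+\frac{10}s\big(sxy-s^5\big)=6s^2+O(s^3),\\
c&=-4(1-d)+\frac5s\big(2ds^3-(x^2-y^2)\big)=9s^2+O(s^3).
\end{align*}
It follows that $c_0=c-c_1-c_2=s^2+O(s^3)$. Since $|\widetilde Y-Y|=O(s)$ and $|P|=O(1/s)$, the claim follows.
\end{proof}

\end{document}
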